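# Kernel double slicing need not reduce the dimension of survival data

Claude

*Autonomous unpublished manuscript*

## Abstract

RDSIR (RKHS-based double sliced inverse regression) adjusts for censoring by smoothing over indices found by double slicing. Its theory uses at most $q+c$ such indices, where $q$ and $c$ count the indices of the lifetime and of the censoring time. We study the population version of RDSIR with $p$ standard normal covariates and the quadratic kernel, when each of the two index spaces satisfies the linear design condition. We construct an additive hazards model with $q=c=1$ in which the leading directions are sufficient for the lifetime only if their Jacobian has full rank $p$. This holds for every choice of cut points common to the censored and uncensored times, and it is the largest possible lower bound. The maximal rank of the double slicing operator is exactly $\lfloor 3p/2\rfloor$ when $q=c=1$, and is of order $p^2$ for fixed $q,c$ with $q+c\ge3$. Finally, for every censoring rate in $(0,1)$ we give a model in which double slicing finds exactly two directions, yet RDSIR, using both, returns an index uncorrelated with the true one.

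## 1 Introduction

Sufficient dimension reduction replaces a covariate vector $X\in\mathbb R^p$ by a few indices that retain its information about a response. Sliced inverse regression (SIR) [9] finds linear indices under the linear design condition. Kernel SIR [15, 16] finds indices in a reproducing kernel Hilbert space (RKHS), with the same condition imposed on the features. Generalized SIR [8] avoids the condition by using a sufficiently rich function space; see [3] for recent rates. These methods need a fully observed response.

For censored data, Li, Wang and Chen [10] introduced double slicing. The censored and uncensored times are sliced separately to find a joint space for the lifetime and the censoring time. A weight that removes the censoring bias is then estimated by smoothing over this space. Ding, Qian and Wang [5] developed a high-dimensional version, and estimating equations offer another route [13, 17]. All of this work concerns linear indices.

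Cui, Xu and Wu [4] carried double slicing to an RKHS and called the method RDSIR. They state that double slicing stays within the sum of the lifetime and censoring spaces, so that it yields $m\le q+c$ directions. They obtain the rate $n^{-\kappa/2}$, where $\kappa\le 1/4-(m+1)/d$ and $d$ is the order of the smoothing kernel. The bound on $m$ is what frees this rate from $p$.

The linear design condition stated in [4] concerns the lifetime indices. If it is read as a condition on the sum of the two spaces, the bound $m\le q+c$ is correct. For linear indices and normal covariates the distinction does not matter, because every subspace satisfies the condition. For nonlinear indices the joint condition is much stronger. We ask whether the theory extends to the case where each space satisfies the condition separately.

It does not, already for standard normal covariates and the quadratic kernel, which is the setting of Model 3 in [4]. We prove three results about the population version of the method in that setting.

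1. In a model with $q=c=1$, and for any common cut points, the leading directions are sufficient only if they leave a smoothing problem of full dimension $p$ (Theorem 1).
2. The rank bound $q+c$ must be replaced by $\lfloor3p/2\rfloor$ when $q=c=1$, and by a quantity of order $p^2$ when $q+c\ge3$ (Theorem 2).
3. In a second model double slicing finds exactly $q+c=2$ directions, but they span the wrong plane. With both retained, the final index can be uncorrelated with the truth (Theorem 3).

We know of no earlier lower bound on the dimension that double slicing needs. Several tools are classical. Lemma 1(ii) restates a property of Seely's quadratic subspaces [12], the Jordan algebras studied in [7, 1]. Lemma 2 rests on the Gantmacher–Krein theory of totally positive matrices [11]. Lemma 3 uses a perturbation idea from the theory of locally linearly dependent operators [2].

Section 2 describes the method and two models. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs.

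We write $I(\cdot)$ for an indicator, $\perp$ for independence and $(f\otimes f)h=\langle f,h\rangle f$. A projection matrix is always symmetric. For a space $\mathcal S$ of matrices, $\mathcal Sx=\{Mx:M\in\mathcal S\}$. A matrix is strictly totally positive (STP) if all its minors are positive. Zeros are discarded when sign changes are counted.

## 2 Nonlinear dimension reduction with the quadratic kernel

### 2.1 The model setup

Let $X\sim N(0,I_p)$ with $p\ge2$. Let $T$ be the lifetime, $C$ the censoring time, $\widetilde T=T\wedge C$ and $\Delta=I(T\le C)$. The RKHS of the kernel $(1+s^Tt)^2$ consists of the polynomials of degree at most two. Constants play no role, so we work with the space $\mathcal H$ of centered polynomials
$$f_{b,A}(x)=b^Tx+\tfrac12(x^TAx-\operatorname{tr}A),\qquad A=A^T.$$
Its inner product is the covariance $b^Tb'+\frac12\operatorname{tr}(AA')$. The $L^2$ projection of a random variable $\eta$ onto $\mathcal H$ therefore has coefficients
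$$\Pi\eta=\big(E[\eta X],\ E[\eta(XX^T-I_p)]\big).$$
When $b=0$ we identify $f_{0,A}$ with $A$. If $I_p+M$ is positive definite and the variable below is square integrable, then
$$\Pi e^{-X^TMX/2}=\det(I_p+M)^{-1/2}\{(I_p+M)^{-1}-I_p\}.\tag{1}$$

Let $\mathcal B_T,\mathcal B_C\subset\mathcal H$ have dimensions $q,c\ge1$, and put $\mathcal B_J=\mathcal B_T+\mathcal B_C$. Let $U$ and $V$ be the values at $X$ of bases of $\mathcal B_T$ and $\mathcal B_C$, up to additive constants.

**Condition 1.** $T\perp C\mid X$, $\ T\perp X\mid U$ and $C\perp X\mid V$.

A subspace $\mathcal B$ satisfies the *linear design condition* if $E(f\mid\mathcal B)\in\mathcal B$ for all $f\in\mathcal H$. Equivalently, $\Pi\eta\in\mathcal B$ for every square integrable function $\eta$ of the indices in $\mathcal B$. Both statements say that $E(f\mid\mathcal B)=0$ for all $f\in\mathcal H$ orthogonal to $\mathcal B$.

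**Condition 2.** Each of $\mathcal B_T$ and $\mathcal B_C$ satisfies the linear design condition.

### 2.2 Double slicing

Partition the censored times and the uncensored times into finitely many intervals. This gives slices $\Omega=\{\widetilde T\in D,\Delta=\iota\}$, of which those with probability zero are discarded. The first generalized eigenproblem of [4] is, in the population, the eigenproblem of
$$\Gamma_J=\sum_\Omega \frac{\Pi I(\Omega)\otimes\Pi I(\Omega)}{\Pr(\Omega)}.$$
The slicing is *common* if both partitions consist of the intervals $D_\ell=[t_\ell,t_{\ell+1})$, where $0=t_1<\dots<t_{L+1}=\infty$ and $L\ge2$.

Fix a nonnegative threshold. Let $\mathcal S$ be the span of the eigenfunctions whose eigenvalues exceed it, let $m=\dim\mathcal S$, and let $Z$ be the value at $X$ of a basis of $\mathcal S$. The *smoothing dimension* $\rho$ is the maximal rank of the Jacobian of $x\mapsto Z$. Clearly $\rho\le\min(m,p)$.

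The second stage uses
$$w(s,t\mid Z)=\exp\left\{-E\left[\frac{I(s\le\widetilde T<t,\Delta=1)}{S_{\widetilde T}(\widetilde T\mid Z)}\,\Big|\,Z\right]\right\},$$
where $S_{\widetilde T}(\cdot\mid Z)$ is the conditional survival function of $\widetilde T$. It replaces $I(T\ge t)$ by
$$Y_t=I(\widetilde T\ge t)+I(\widetilde T<t,\Delta=0)\,w(\widetilde T,t\mid Z).$$
Given a final partition with cut points $t'_\ell$, put $\eta_\ell=Y_{t'_\ell}-Y_{t'_{\ell+1}}$. RDSIR returns the eigenfunctions of
$$\Gamma_Z=\sum_\ell\frac{\Pi\eta_\ell\otimes\Pi\eta_\ell}{E\eta_\ell}.$$
Its target is the SIR operator $\Gamma_T$, defined in the same way with $I(T\ge t)$ in place of $Y_t$. The argument of [4] uses $(T,C)\perp X\mid Z$ to equate the two.

### 2.3 Two models

**Model 1 (Additive hazards).** Let $k=\lfloor p/2\rfloor$, $0<\gamma_1<\dots<\gamma_k<1$ and $\sigma_j=(1-\gamma_j^2)^{1/2}$. Let $P$ and $Q$ be the block diagonal projections with blocks
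$$P_j=\frac12\begin{pmatrix}1+\gamma_j&\sigma_j\\ \sigma_j&1-\gamma_j\end{pmatrix},\qquad Q_j=\frac12\begin{pmatrix}1+\gamma_j&-\sigma_j\\ -\sigma_j&1-\gamma_j\end{pmatrix}.$$
If $p$ is odd, both have a last $1\times1$ block equal to $1$. Put $U=X^TPX$ and $V=X^TQX$. Given $X$, the times $T$ and $C$ are independent and exponential with hazards $(\alpha+U)/2$ and $(\alpha+V)/2$, where $\alpha\ge0$.

The censoring rate is $1/2$. By (1), the range of $\Gamma_T$ is exactly $\mathcal B_T$.

**Model 2 (Early dropout).** Let $a,g$ be unit vectors with $\theta=a^Tg\in(0,1)$. Put $U=(a^TX)^2$, $V=(g^TX)^2$ and $K=e^{-\lambda V/2}$, where $\lambda>0$. Given $X$, the time $C$ equals $2$ with probability $K$ and is otherwise uniform on $(0,1)$. Independently, $T$ has a density on $(1,2)$, with survival function $S_T(t\mid U)>0$ for $t<2$.

The censoring rate is $1-(1+\lambda)^{-1/2}$, which takes every value in $(0,1)$.

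Both models have $q=c=1$ and satisfy Condition 1. They satisfy Condition 2 by Lemma 1 below.

## 3 Theoretical results

### 3.1 Preliminary lemmas

**Lemma 1.**

*(i) Given $\mathcal B_T$ and $\mathcal B_C$, the range of $\Gamma_J$ lies in $\mathcal B_J$ for all slicings and all laws satisfying Condition 1 if and only if $\mathcal B_J$ satisfies the linear design condition.*

*(ii) A linear space of symmetric matrices satisfies the linear design condition if and only if it is closed under squaring.*

*(iii) A one-dimensional subspace of $\mathcal H$ satisfies the condition if and only if it is spanned by a projection. The span of two distinct nonzero projections satisfies it if and only if their ranges are nested or orthogonal.*

The proof is in Appendix A. For $q=c=1$ the joint condition thus allows only two special relative positions of the indices.

**Lemma 2.** *Let $\Psi,\Phi$ be matrices of the same size and $\psi_0$ a column vector, such that $[\psi_0,\Psi]$ and $\Phi$ are STP. Then the nonzero eigenvalues of $\Psi\Phi^T$ are positive and simple. For $0\le r\le\operatorname{rank}(\Psi\Phi^T)$, let $\mathcal E_r$ be the span of the eigenvectors of the $r$ largest eigenvalues. If some $e\in\mathcal E_r$ agrees with $\psi_0$ on a set $I$ of coordinates, then the restriction map $\mathcal E_r\to\mathbb R^I$ is onto.*

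The proof is in Appendix B. In words, the leading eigenvectors reproduce $\psi_0$ on a set of coordinates only if they reproduce every vector there.

**Lemma 3.** *Split the coordinates into blocks of size one or two. Let $P$ be a block diagonal symmetric matrix and $\mathcal S$ a linear space of such matrices. Suppose that $X^TPX$ is almost surely a function of $(X^TMX)_{M\in\mathcal S}$. Then there are $M\in\mathcal S$ and a point $x$ with no zero coordinate such that $\mathcal Sx$ contains the coordinate subspace of every block on which $P-M$ is nonzero.*

The proof is in Appendix C. The lemma is needed because $U$ could be a nonlinear function of $Z$ without belonging to its span.

### 3.2 Lower bounds and inconsistency

**Theorem 1.** *In Model 1 there is a finite $\alpha_0$, depending only on $p$ and $\gamma_1,\dots,\gamma_k$, with the following property. For every common slicing and every threshold, $T\perp X\mid Z$ implies*
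$$\rho\ge\lfloor p/2\rfloor\quad\text{if }\alpha\ge0,\qquad\qquad \rho=p\quad\text{if }\alpha\ge\alpha_0 .$$

The proof is in Appendix D. For $\alpha\ge\alpha_0$, a sufficient first stage leaves as many dimensions to smooth over as the raw covariates have, although two indices carry all the information. Assumption (A6) of [4] then requires a smoothing kernel of order $d>4(p+1)$. Since $m\le2L-1$, a common slicing with $L=10$, the number used in [4], is never sufficient once $p\ge20$.

Common slicing is natural in this model. The law of $\widetilde T$ is the same given $\Delta=0$ and given $\Delta=1$, so separate quantile partitions of equal size coincide. Sufficiency is also attainable: if $L\ge p+1$ and the threshold is zero, then by the next theorem $\mathcal S$ contains every block diagonal symmetric matrix.

**Theorem 2.**

*(i) Under Conditions 1 and 2 with $q=c=1$, $\operatorname{rank}\Gamma_J\le\lfloor3p/2\rfloor$ for every slicing. In Model 1, every common slicing gives*
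$$\operatorname{rank}\Gamma_J=\min(L-1,p)+\min(L,\lfloor p/2\rfloor),$$
*so the bound is attained when $L\ge p+1$.*

*(ii) Let $q+c\ge3$ and $k=\lfloor(p-q-c+3)/3\rfloor\ge1$. There are a model satisfying Conditions 1 and 2 and a slicing such that $\operatorname{rank}\Gamma_J\ge k(k+1)/2$.*

The proof is in Appendix E. Part (ii) is sharp in order, because $\dim\mathcal H=p(p+3)/2$.

**Theorem 3.** *In Model 2, take the threshold to be zero. Use any slicing in which the uncensored partition and the final partition each have a cut point in $(1,2)$.*

*(i) If $S_T(t\mid U)$ is strictly monotone in $U$ for each $t\in(1,2)$, then $m=2$ and the range of $\Gamma_Z$ is not contained in $\mathcal B_T$.*

*(ii) For every $a,g,\lambda$ there is a smooth function $\vartheta:[0,\infty)\to(0,1)$, not depending on the slicing, with the following property. If*
$$S_T(t\mid U)=\{1-\vartheta(U)\}(2-t)+\vartheta(U)(2-t)^2,\qquad 1<t<2,$$
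*then $m=2$ and $\Gamma_T$ has range $\mathcal B_T$, while $\Gamma_Z$ has rank one and its eigenfunction is uncorrelated with $U$.*

The proof is in Appendix F. Part (i) covers proportional hazards models on $(1,2)$ whose relative risk is strictly monotone in $U$. In part (ii) the ranks of both stages are exactly those predicted in [4], and refining the slices does not change the output.

## 4 Conclusion

With normal covariates and the quadratic kernel, the theory of RDSIR cannot be extended from the joint linear design condition to the two separate conditions. The worst-case smoothing dimension is then $p$, even for $q=c=1$, and the method can be Fisher inconsistent.

Our results concern the population operators that the sample algorithm is designed to estimate; we do not analyze the kernel smoothing error. Theorem 1 concerns exact sufficiency under common slicing. It does not bound the bias caused by retaining fewer directions, and $\alpha_0$ is not explicit. It remains open whether $\alpha_0=0$ will do, and what the leading constant is in Theorem 2(ii).

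## 5 Appendix

### A. Proof of Lemma 1

(i) The conditional probability of each slice is a function of $(U,V)$, which gives sufficiency. Conversely, let $F,G$ be measurable with values in $(0,1)$. Take exponential times with rates $-\log F(U)$ and $-\log G(V)$, and a common cut point at $1$. Then $\Pi\{F(U)G(V)\}=\Pi I(\widetilde T\ge1)\in\mathcal B_J$. These products span a dense subspace of the square integrable functions of $(U,V)$.

(ii) For small $(b,A)$, tilting the law of $X$ by $e^{f_{b,A}}$ gives $N(Rb,R)$ with $R=(I_p-A)^{-1}$. Hence $\Pi e^{f_{b,A}}$ is a positive multiple of $(Rb,\ R-I_p+Rbb^TR)$. Suppose that $\mathcal B$ satisfies the condition and $(b,A)\in\mathcal B$. Replacing $(b,A)$ by $\varepsilon(b,A)$ and taking the coefficient of $\varepsilon^2$ gives
$$(Ab,\ A^2+bb^T)\in\mathcal B.\tag{A.1}$$
With $b=0$ this proves necessity.

Conversely, a space closed under squaring contains $AA'+A'A$ for any two of its elements. It therefore contains all positive powers of $A$, and so $R-I_p$. Thus $E[fe^{f_{0,A}}]=0$ for all $f\in\mathcal H$ orthogonal to the space and all small $A$ in it. Uniqueness of Laplace transforms gives $E(f\mid\mathcal B)=0$.

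(iii) In dimension one, (A.1) reads $Ab=\nu b$ and $A^2+bb^T=\nu A$ for some $\nu$. Applying the second equation to $b$ gives $\|b\|^2b=0$. So $b=0$ and $A$ is a multiple of a projection. The converse follows from (ii).

The span of two nested or orthogonal projections is closed under squaring. Conversely, a two-dimensional space closed under squaring contains a nonzero matrix of trace zero. This matrix has at least two distinct nonzero eigenvalues, whose spectral projections $E_1,E_2$ belong to the space and span it. The only nonzero projections in the space are then $E_1$, $E_2$ and $E_1+E_2$. ∎

### B. Proof of Lemma 2

We use two classical facts [11, Chapters 3 and 5].

- Multiplication by an STP matrix does not increase the number of sign changes of a vector.
- A square STP matrix has positive simple eigenvalues, and a nontrivial combination of its first $r$ eigenvectors has at most $r-1$ sign changes.

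We also use the following observation.

(∗) *If $A$ is STP and $z\neq0$ has $s$ sign changes, then $Az$ has at most $s$ zero entries.*

To see this, split the coordinates of $z$ into $s+1$ consecutive groups of constant sign, and combine the columns in each group with weights $|z_i|$. By multilinearity the resulting matrix is STP, and $Az$ is its image of a vector of signs. Any $s+1$ of its rows form a nonsingular matrix, which proves (∗).

We claim that each nonzero $e\in\mathcal E_r$ equals $\Psi z$ for some $z$ with at most $r-1$ sign changes. If $\Psi$ has no more columns than rows, then $\Phi^T\Psi$ is STP by the Cauchy–Binet formula. Its eigenvalues are the nonzero eigenvalues of $\Psi\Phi^T$, and $\Psi$ maps its eigenvectors to those of $\Psi\Phi^T$. Otherwise $\Psi\Phi^T$ is itself STP. Then $e=\Psi\Phi^Te'$ with $e'\in\mathcal E_r$, and we take $z=\Phi^Te'$. This proves the claim and the assertion about eigenvalues.

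For $e\in\mathcal E_r$ we have $\psi_0-e=[\psi_0,\Psi](1,-z^T)^T$, with $z=0$ if $e=0$. This vector has at most $r$ zeros by (∗), so $|I|\le r$. Also by (∗), a nonzero element of $\mathcal E_r$ has at most $r-1$ zeros. Restriction of $\mathcal E_r$ to any $r$ coordinates is therefore bijective, and restriction to $I$ is onto. ∎

### C. Proof of Lemma 3

Let $\mathcal T=\mathcal S+\operatorname{span}\{P\}$. Choose $x$ with no zero coordinate at which both $\dim\mathcal Sx$ and $\dim\mathcal Tx$ are maximal; almost every $x$ will do. Let $Z$ be the vector of quadratic forms of a basis of $\mathcal S$. By the constant rank theorem, near $x$ it is a function of a subvector $Z'$ of length $\dim\mathcal Sx$.

If $Px\notin\mathcal Sx$, then $y\mapsto(Z'(y),y^TPy)$ is a submersion near $x$. The image of the normal law on a small neighborhood is then absolutely continuous. By hypothesis it is carried by the graph of a measurable function, which is a null set. Hence $\mathcal Tx=\mathcal Sx$, and there is $M\in\mathcal S$ such that $N=P-M$ satisfies $Nx=0$.

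Fix a block $j$ with $N_j\ne0$. Since $N_jx_j=0$, this block has size two and $N_j=\pm ww^T$ for some $w\neq0$. Define
$$\mathcal A=\{M'_j:\ M'\in\mathcal T,\ M'_ix_i=0\text{ for all blocks }i\ne j\}.$$
Then $N_j\in\mathcal A$, and the vectors of $\mathcal Tx$ supported on block $j$ form $\mathcal Ax_j$. Changing $x_j$ changes neither $\mathcal A$ nor the projection of $\mathcal Tx$ onto the other blocks. Therefore $y=x_j$ maximizes $\dim\mathcal Ay$.

This rules out $\mathcal A=\operatorname{span}\{N_j\}$, for which $\mathcal Ax_j=0$ and $\mathcal Aw\ne0$. So $\mathcal A$ contains a symmetric $A$ that is not a multiple of $ww^T$. Its range is not contained in $\operatorname{span}\{w\}$, so
$$\det(N_jy,Ay)=\pm(w^Ty)\det(w,Ay)$$
does not vanish identically. The maximum is thus two, and $\mathcal Ax_j=\mathbb R^2$. ∎

### D. Proof of Theorem 1

We repeatedly use Cauchy's formula
$$\det\left[\frac1{1+\mu_iy_j}\right]=\frac{\prod_{i<i'}(\mu_i-\mu_{i'})\prod_{j<j'}(y_{j'}-y_j)}{\prod_{i,j}(1+\mu_iy_j)}.\tag{D.1}$$
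It is positive when the $\mu_i\ge0$ strictly decrease and the $y_j\ge0$ strictly increase. By multilinearity, positivity of minors is preserved when columns are integrated over consecutive intervals with positive weights.

**Step 1: splitting the operator.** Put $P^\pm=P\pm Q$. The matrix $P^+$ is diagonal with distinct positive entries. When indexing diagonal entries we order them as $\mu_1>\dots>\mu_p$. The matrix $P^-$ has zero diagonal and off-diagonal entry $\sigma_j$ in block $j$. Let
$$R_t=(I_p+tP^+)^{-1},\qquad \omega(t)=e^{-\alpha t}(\det R_t)^{1/2}.$$
By (1), $\Pi I(\widetilde T\ge t)=\omega(t)(R_t-I_p)$. So $e_\ell=\Pi I(\widetilde T\in D_\ell)$ is diagonal.

Given $X$, the uncensored subdensity minus the censored one is
$$\tfrac12X^TP^-X\exp\{-t(\alpha+X^TP^+X/2)\}.$$
Since $\operatorname{tr}(P^-R_t)=0$, this variable has mean zero, and its projection is $\omega(t)R_tP^-R_t$. Put $\pi_\ell=\Pr(\widetilde T\in D_\ell)$ and $o_\ell=\int_{D_\ell}\omega R_tP^-R_t\,dt$. The two slices over $D_\ell$ have probability $\pi_\ell/2$ each, and projections $(e_\ell\pm o_\ell)/2$. Hence
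$$\Gamma_J=\Gamma^++\Gamma^-,\qquad \Gamma^+=\sum_\ell\frac{e_\ell\otimes e_\ell}{\pi_\ell},\quad \Gamma^-=\sum_\ell\frac{o_\ell\otimes o_\ell}{\pi_\ell}.$$
These operators act on the $p$ diagonal and the $k$ off-diagonal block entries, which are orthogonal. Thus $\mathcal S=\mathcal S^+\oplus\mathcal S^-$, where $\mathcal S^\pm$ is spanned by leading eigenvectors of $\Gamma^\pm$.

**Step 2: the off-diagonal part.** The entry of $R_tP^-R_t$ in block $j$ is
$$\frac{\sigma_j}{1+2t+\sigma_j^2t^2}=\frac{\sigma_j}{1+2t}\cdot\frac1{1+\sigma_j^2y(t)},\qquad y(t)=\frac{t^2}{1+2t}.$$
Here $y$ is strictly increasing, and the value at $t=0$ is the entry of $P^-$. By (D.1), the $k\times(L+1)$ matrix $[P^-,o_1,\dots,o_L]$ is STP. So Lemma 2 applies to $\Gamma^-$, with $\psi_0=P^-$, $\Psi=(o_\ell)$ and $\Phi=(o_\ell/\pi_\ell)$.

**Step 3: the diagonal part.** Let $\varphi_{i\ell}=E(X_i^2\mid\widetilde T\in D_\ell)$, so that $e_\ell$ has entries $\pi_\ell(\varphi_{i\ell}-1)$. For $2\le\ell\le L$ define
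$$\Psi_{i\ell}=\frac{\omega(t_\ell)\,t_\ell\,\mu_i}{1+t_\ell\mu_i},\qquad \Phi_{i\ell}=\varphi_{i,\ell-1}-\varphi_{i\ell}.$$
Column $\ell$ of $\Psi$ is $-\sum_{\ell'\ge\ell}e_{\ell'}$, and $\sum_\ell e_\ell=0$. Summation by parts shows that the matrix of $\Gamma^+$ is $\frac12\Psi\Phi^T$. By (D.1), $[P^+,\Psi]$ is STP for every $\alpha\geq0$. We show that $\Phi$ is STP for large $\alpha$, whatever the cut points.

Put $\mu_{p+1}=0$ and $X_{p+1}=1$. For $i\le p+1$ we have $E[X_i^2I(\widetilde T\ge t)]=\omega(t)/(1+t\mu_i)$. The negative derivative of this function is $\alpha\omega(t)b_i(t)$, where
$$b_i(t)=\frac1{1+t\mu_i}\left[1+\frac1\alpha\left(\frac{\mu_i}{1+t\mu_i}+\frac12\sum_{j=1}^p\frac{\mu_j}{1+t\mu_j}\right)\right].$$
Fix a set $I\subset\{1,\dots,p+1\}$ of size $r$. Let $F(t)=\prod_{i\le p}(1+t\mu_i)$ and $F_I(t)=\prod_{i\in I}(1+t\mu_i)$. For $i\in I$, the function $FF_Ib_i$ is a polynomial of degree at most $p+r-1$. Therefore
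$$\frac{\det[(FF_Ib_i)(s_j)]_{i\in I,\,j\le r}}{\prod_{j<j'}(s_{j'}-s_j)}$$
is a polynomial of degree at most $p$ in each $s_j$, whose coefficients are polynomials in $1/\alpha$.

At $1/\alpha=0$, (D.1) shows that it is a positive constant times $\prod_jF(s_j)$. Every monomial of degree at most $p$ in each variable is bounded on $[0,\infty)^r$ by a constant times $\prod_jF(s_j)$. So the quotient is positive on all of $[0,\infty)^r$ when $\alpha$ is large. There are finitely many sets $I$, and one $\alpha_0$ serves for all of them.

Let $\alpha\ge\alpha_0$. Integrating over the $D_\ell$ and dividing by $\pi_\ell$ shows that $(\varphi_{i\ell})_{i\le p+1,\ell\le L}$ is STP. Its last row consists of ones. Take a minor formed by this row, $r$ other rows and $r+1$ consecutive columns. Subtract from each of its first $r$ columns the next one. This turns it into a minor of $\Phi$ with $r$ consecutive columns, and every such minor arises in this way.

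Fekete's criterion [11, Chapter 2] states that a matrix is STP if its minors with consecutive rows and consecutive columns are positive. Hence $\Phi$ is STP, and Lemma 2 applies to $\Gamma^+$ with $\psi_0=P^+$.

**Step 4: counting dimensions.** If $T\perp X\mid Z$, then the hazard, and hence $U$, is almost surely a function of $Z$. Take $x$ and $M=M^++M^-$ from Lemma 3, with $M^\pm\in\mathcal S^\pm$. Let $J$ be the set of blocks on which $P-M\ne0$. Then $\mathcal Sx$ contains the coordinate subspaces of these blocks.

Since $2P=P^++P^-$, we have $2M^\pm=P^\pm$ on all blocks outside $J$. By Step 2 and Lemma 2, elements of $\mathcal S^-$ take arbitrary off-diagonal values on the $2\times2$ blocks outside $J$. As $x$ has no zero coordinate, each of these blocks contributes at least one dimension to the projection of $\mathcal Sx$ onto the blocks outside $J$. Thus $\rho\ge\dim\mathcal Sx\ge k$.

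If $\alpha\ge\alpha_0$, Step 3 and Lemma 2 show that elements of $\mathcal S^+$ take arbitrary diagonal values outside $J$. So $\mathcal Sx$ projects onto all coordinates outside $J$. It also contains all coordinates in $J$. Therefore $\mathcal Sx=\mathbb R^p$ and $\rho=p$. ∎

### E. Proof of Theorem 2

(i) By Lemma 1(iii), the indices are $X^TPX$ and $X^TQX$ for projections $P$ and $Q$. The space $\mathbb R^p$ is an orthogonal sum of subspaces of dimension at most two that are invariant under both [6]. Changing the sign of $X$ on one of these subspaces leaves $U$, $V$ and the law of $X$ unchanged. So every $\Pi I(\Omega)$ has no linear part and is block diagonal. Such symmetric matrices form a space of dimension at most $\lfloor3p/2\rfloor$.

In Model 1, the ranges of $\Gamma^+$ and $\Gamma^-$ are the column spaces of the STP matrices $\Psi$ in Steps 3 and 2 of Appendix D. These have sizes $p\times(L-1)$ and $\lfloor p/2\rfloor\times L$, which gives the formula.

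(ii) The construction uses only $\widetilde T$, so by symmetry we may assume $c\ge2$. Define three $k\times k$ matrices:

- $A_1$ is diagonal, with distinct entries $d_1,\dots,d_k\in(0,1/2)$;
- $A_2$ is tridiagonal, with diagonal entries $1/4$ and adjacent entries $1/8$;
- $A_3=I_k-A_1-A_2$.

All three are positive definite. Stack their square roots, followed by zero rows, into a $p\times k$ matrix $B$. Then $B^TB=I_k$.

Let $P_1=BB^T$, and let $Q_1,Q_2$ project onto the first and second groups of $k$ coordinates. Thus $B^TQ_iB=A_i$. Let the remaining $q+c-3$ matrices $P_i,Q_i$ project onto distinct single coordinates beyond the first $3k$. Each of the two families consists of mutually orthogonal projections, so Condition 2 holds by Lemma 1(ii).

Give $T$ and $C$ the cumulative hazards
$$\tfrac12\sum_ia_i(t)X^TP_iX\qquad\text{and}\qquad\tfrac12\sum_ib_i(t)X^TQ_iX,$$
where the $q+c$ coefficient functions are $e^{t^j}-1$, $j=1,\dots,q+c$. These functions are algebraically independent, because distinct monomials in the $e^{t^j}$ have distinct orders of growth.

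Put $r_i=b_i/(1+b_i)$ and $G=I_k-r_1A_1-r_2A_2$. By (1) and the Woodbury identity, $B^T\{\Pi I(\widetilde T\ge t)\}B$ is a positive multiple of
$$(a_1I_k+G^{-1})^{-1}-I_k.\tag{E.1}$$
Suppose that a linear functional $\Lambda(M)=\sum_{i\le j}c_{ij}M_{ij}$ vanishes on (E.1) for all $t>0$. By algebraic independence, it vanishes on (E.1) identically as a rational function of $(a_1,r_1,r_2)$. At $a_1=1$, (E.1) equals $-(I_k+G)^{-1}$. Hence
$$\Lambda\{(I_k-yA_1-zA_2)^{-1}\}=0\quad\text{identically in }(y,z).$$
Expanding in $z$, the $(i,i+h)$ entry of this inverse is
$$(z/8)^h\prod_{l=i}^{i+h}(1-yd_l)^{-1}+O(z^{h+1}).$$
If $\Lambda\ne0$, take the least $h$, and then the least $i$, with $c_{i,i+h}\ne0$. In the coefficient of $z^h$, only this term has a pole at $y=1/d_i$, which is a contradiction.

So the matrices (E.1) span all symmetric $k\times k$ matrices. Finitely many values of $t$ suffice for this. Using them as common cut points proves the claim. ∎

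### F. Proof of Theorem 3

**The first stage.** Put $\delta=\lambda/(1+\lambda)$, $R=I_p-\delta gg^T$, $b=Ra$ and $s^2=a^Tb>0$. Tilting by $K$ changes the law of $X$ to $N(0,R)$. Under that law, $X-b(a^TX)/s^2$ is independent of $a^TX$. Hence, for bounded $\eta$,
$$\Pi\{K\eta(U)\}=-\delta E[K\eta(U)]\,gg^T+s^{-4}E[\eta(U)\chi(U)]\,bb^T,\tag{F.1}$$
where $\chi(U)=E(K\mid U)(U-s^2)$. Note that $E\chi(U)=0$.

The conditional probability of a censored slice is a multiple of $1-K$, whose projection is a nonzero multiple of $gg^T$. That of an uncensored slice has the form $K\eta(U)$. It follows that
$$\mathcal S=\operatorname{span}\{gg^T,bb^T\}\tag{F.2}$$
provided that $E[S_T(t\mid U)\chi(U)]\ne0$ at some uncensored cut point $t$. In case (i) this holds by strict monotonicity, since the expectation is a positive multiple of the covariance of $S_T(t\mid U)$ and $U$ under the tilted law.

Under (F.2) we may take $Z=(\xi^2,\zeta^2)$, where $\xi=b^TX$ and $\zeta=g^TX$. The pair $(\xi,\zeta)$ is nondegenerate normal with covariance $(1-\delta)\theta>0$. Also $a^TX=\xi+\delta\theta\zeta$.

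Let $W=\xi\zeta$. The density of $(\xi,\zeta)$ is a function of $Z$ times $e^{\gamma W}$ for some $\gamma>0$. Given $Z$, the variable $W$ therefore takes both values $\pm|W|$, with odds $e^{2\gamma|W|}$. Consequently
$$U-E(U\mid Z)=2\delta\theta\,W\{1-\tanh(\gamma W)\},\tag{F.3}$$
and $\operatorname{Var}(U\mid Z)>0$ almost surely.

**The second stage.** Write $S_t=S_T(t\mid U)$. Since $K$ is a function of $Z$, we have $S_{\widetilde T}(t\mid Z)=KE(S_t\mid Z)$ for $1<t<2$. The definition of $w$ then gives $w(r,t\mid Z)=E(S_t\mid Z)$ for $r\le1<t<2$. Hence
$$\Pi Y_t=\Pi S_t-\varepsilon_t,\qquad \varepsilon_t=\Pi\big[(1-K)\{S_t-E(S_t\mid Z)\}\big].\tag{F.4}$$
For $t\notin(1,2)$, $Y_t$ is constant. The range of $\Gamma_Z$ is thus spanned by the $\Pi Y_t$ at the final cut points in $(1,2)$.

**Part (i).** By Condition 2, $\Pi S_t\in\mathcal B_T$. Since $V$ is a function of $Z$, we have $\operatorname{Cov}(\varepsilon_t,V)=0$. Strict monotonicity gives
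$$\operatorname{Cov}(\varepsilon_t,U)=E[(1-K)\operatorname{Cov}(S_t,U\mid Z)]\ne0 .$$
So $\varepsilon_t$ is nonzero and uncorrelated with $V$. As $\operatorname{Cov}(U,V)=2\theta^2\ne0$, it does not belong to $\mathcal B_T$. Neither does $\Pi Y_t$.

**Part (ii).** Here $S_t=(2-t)-(2-t)(t-1)\vartheta(U)$. So (F.2) holds if $E[\vartheta(U)\chi(U)]\ne0$. In that case (F.4) shows that each $\Pi Y_t$, $1<t<2$, is a nonzero scalar times
$$f=\Pi\big[\vartheta(U)-(1-K)\{\vartheta(U)-E(\vartheta(U)\mid Z)\}\big].$$
Define $\psi(U)=E[(1-K)\{U-E(U\mid Z)\}\mid U]$, and put $F_0=U-1-\psi(U)$ and $F_1=U-1$. Both have mean zero. Using $E(V\mid U)=\theta^2U+1-\theta^2$, we obtain
$$\operatorname{Cov}(f,U)=E[\vartheta(U)F_0],\qquad \operatorname{Cov}(f,V)=\theta^2E[\vartheta(U)F_1].$$
It therefore suffices to find $\vartheta$ with
$$E[\vartheta(U) F_0]=0,\qquad E[\vartheta(U) F_1]\ne0,\qquad E[\vartheta(U)\chi(U)]\ne0.\tag{F.5}$$
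The second relation ensures both that $f\ne0$ and that $\Gamma_T$ has range $\mathcal B_T$.

We first show that $\psi$ is bounded. We have
$$|W|\{1-\tanh(\gamma W)\}\le\gamma^{-1}+2\max(-W,0),\qquad -W\le\frac{(\theta\xi-s^2\zeta)^2}{4\theta s^2}.$$
The normal variable $\theta\xi-s^2\zeta$ is uncorrelated with $a^TX$, and hence independent of $U$. Together with (F.3), this bounds $\psi$. Moreover $\psi\neq0$, because $E[U\psi(U)]=E[(1-K)\operatorname{Var}(U\mid Z)]>0$. The function $\chi$ is also nonzero and bounded, because $E(K\mid U)$ decays exponentially in $U$.

Comparing growth as $U\to\infty$ now shows that neither $F_1$ nor $\chi(U)$ is a multiple of $F_0$. Consider the three linear functionals in (F.5) on $C_c^\infty(0,\infty)$. The kernel of the first is contained in the kernel of neither of the others. A real vector space is not the union of two proper subspaces, so some $\vartheta_0\in C_c^\infty(0,\infty)$ satisfies (F.5). All three functionals vanish on constants. Hence $\vartheta=\frac12+\epsilon\vartheta_0$, with $\epsilon>0$ small, has the required properties. ∎
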